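# On the Optimal Anonymization of Bounded-Degree Structure-Attribute Graph Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—How much anonymity can a data owner obtain by editing a graph whose users carry attributes? We answer this question to first order for every graph of bounded degree. Each of the $n$ users has $N$ i.i.d. attributes, where $1\le N=O(\log n)$. The adversary knows the graph and a noisy copy of the attributes, and the owner may make $k=o(nN)$ arbitrary edits to links and attributes. There are three main results. (i) We give a formula for the largest entropy anonymity of any mechanism. It is attained by deleting links only, and one polynomial-time attack holds every mechanism to it. (ii) For fixed $N$, asymptotically perfect anonymity is possible with $o(n)$ edits if and only if $o(n)$ deletions leave components of size $o(\log n)$ in $n^{o(1)}$ isomorphism classes. (iii) If the graph is far from having components of logarithmic size, a polynomial-time attack re-identifies a constant fraction of users in expectation despite a small linear number of edits. The key step is that the symmetries of a connected bounded-degree graph always leave a constant fraction of its attribute information exposed, at every fixed noise level.

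**Index Terms**—Optimal anonymization; de-anonymization; Structure-Attribute Graph (SAG) data; graph automorphisms

## 1 Introduction

Social graphs are often published together with user attributes such as gender, city or education. Ji et al. [1] call such data *Structure-Attribute Graph* (SAG) data. They measure anonymity by the normalized entropy of a user's identity and analyze the loss caused by attributes alone. Their experiments show that attributes make structural attacks much stronger. They leave open the joint analysis of structure and attributes, and the design of defenses for SAG data.

Later theory has found sharp de-anonymization thresholds for random graphs under random noise. A data owner is in a different position. She has one particular graph, and she chooses how to perturb it. Her question is: *given this graph and a budget of edits, how much anonymity can any mechanism achieve, and which mechanism achieves it?*

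We answer this question for every bounded-degree graph with $1\le N=O(\log n)$ i.i.d. attributes per user. The adversary knows the graph and holds a noisy copy of the attributes, with any fixed nonzero dependence. Our contributions are as follows.

1) **The optimal anonymity (Theorem 2).** For every budget $k=o(nN)$, the optimum over all mechanisms is
$$\max_K\ \frac1n\sum_{u}\frac{\big(\log M_K(K_u)-\mathcal I(K_u)\big)_+}{\log n}+o(1).$$
Here $K$ ranges over the graphs obtained by deleting at most $k$ links, $K_u$ is the component of user $u$, and $M_K(K_u)$ counts the components isomorphic to it. The term $\mathcal I(K_u)$ is the attribute information in the unlabeled component. Within this budget, fake links and attribute edits gain nothing to first order. If $N\to\infty$, the formula covers the whole trade-off, up to deleting every link.

2) **The graphs that can be anonymized (Corollary 1).** For fixed $N$, we characterize the graphs that reach anonymity $1-o(1)$ with $o(n)$ edits. The criterion does not depend on the attribute distribution or the noise level, and it extends to uniformly integrable degrees. For example, a vertex-transitive expander without attributes has anonymity $1$. With one noisy bit per user, every mechanism making $o(n)$ edits leaves it with anonymity $o(1)$.

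3) **Exact re-identification (Theorem 3 and Corollary 3).** For every $\alpha>0$ there are $C,\varepsilon>0$ with the following property. Either $\alpha n$ deletions cut the graph into components of size at most $C\log n$, or a polynomial-time attack re-identifies $\varepsilon n$ users in expectation against every mechanism making at most $\varepsilon n$ edits.

The main difficulty is that a connected graph may have exponentially many automorphisms, whose entropy far exceeds the information in weak attributes. Theorem 1 shows that a linear amount of information nevertheless survives.

**Roadmap.** Section 2 reviews related work, and Section 3 gives the model. Section 4 determines the optimal anonymity. Section 5 treats exact re-identification, and Section 6 concludes.

## 2 Related Work

### 2.1 Attacks and Defense

Structural attacks succeed on real networks [2], and a systematic evaluation found the standard defenses vulnerable to them [3]. Among those defenses, $k$-automorphism [4] makes the graph symmetric, and $k$-isomorphism [5] splits it into isomorphic parts. The mechanism that we prove optimal is a relative of the latter. Bonchi et al. [6] assess random perturbation by posterior entropy, and budgeted link deletion is studied in [7]. Methods that regenerate the graph, such as [8], need not stay within a small edit distance.

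### 2.2 De-anonymizability Analysis

For correlated Erdős–Rényi graphs [9], recovery thresholds and optimal recovery fractions are obtained in [10], [11], [12]. Attributes alone are treated in [13], [14], and attributed random graphs in [15], [16], [17]. Ameen and Hajek [18] allow corrupted nodes in the Erdős–Rényi model.

Vassaux [19] gives a model-independent sufficient condition for alignment: local density must exceed the graph's self-overlap. That condition gives nothing for a regular graph with a fixed-point-free automorphism. Such graphs are among the hard cases here.

### 2.3 Symmetry and Random Labels

Identifying vertices by randomly labeled neighborhoods is a theme of shotgun assembly [20], and Lehner [21] studies when random colorings break automorphisms. The closest precedent for Theorem 1 is group-theoretic. Stabilizers in connected bounded-degree graphs have bounded composition factors (Luks [22]), and such groups have exponentially many orbits on subsets (Babai and Pyber [23]). That statement involves no noise. We need mutual information with an arbitrarily noisy copy, and we give a separate elementary proof.

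### 2.4 Remark

To our knowledge, the optimum over all mechanisms has not previously been determined for arbitrary bounded-degree graphs. Our criterion is a logarithmic-scale version of hyperfiniteness [24]. The proofs also use three standard tools: region growing [25], bounded differences [26], and Cheeger's inequality.

## 3 Data Model, Preliminaries, and Definitions

### 3.1 Data Model

Fix $\Delta\ge2$, $N_0>0$, and a law $P$ on a finite set $\mathcal X\times\mathcal Y$. Assume that its marginals $P_X,P_Y$ are positive and that its mutual information $I_0$ is positive. Logarithms are natural. Constants may depend on $\Delta,N_0,P$, and all estimates are uniform in the graph. Running times count arithmetic operations.

Let $G=(V,E)$ be any graph on $n$ users with maximum degree at most $\Delta$, and let $1\le N\le N_0\log n$. The pairs $(x_{vj},y_{vj})$, for $v\in V$ and $1\le j\le N$, are i.i.d. with law $P$. The owner holds $(G,x)$, and the adversary holds $(G,y)$.

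The attribute attachment model of [1] is a case with $\mathcal X=\mathcal Y=\{0,1\}$. Independent noise that the owner applies to the attributes at a fixed rate can be absorbed into $P$, provided $I_0$ stays positive.

### 3.2 Anonymization and Anonymity

An *edit* adds a link, deletes a link, or changes one entry of $x$. A *mechanism with budget $k$* is any randomized rule that turns $(G,x)$ into a *release* $(G',x')$ by at most $k$ edits. The degrees of $G'$ are unrestricted. The release is published after an independent uniform relabeling $\pi$.

Let $\mathcal D$ consist of $y$ and the published data, and let $\mathsf H$ denote entropy. The *anonymity* of the mechanism is
$$\mathbb A=\frac1{n\log n}\sum_{i}\mathsf H\big(\pi^{-1}(i)\mid\mathcal D\big)\in[0,1].$$
This is the measure of [1], averaged over the data, with the posterior as the mapping distribution. Let $\mathbb A^*(G,k)$ be its supremum over all mechanisms with budget $k$.

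Our attacks do not use the published labels. In analyzing them, we therefore name each released user by its true identity.

### 3.3 Information of a Component

Let $H$ be a connected graph with $|H|$ vertices and attributes $(x,y)$ as above. Put $\Gamma=\mathrm{Aut}(H)$, let $\Gamma x$ be the orbit of $x$, and let $\ell_0(a,b)=P(a,b)/(P_X(a)P_Y(b))$. Define
$$\mathcal I(H)=I(\Gamma x;y)=\mathbb E\log\Big(\frac1{|\Gamma|}\sum_{g\in\Gamma}\prod_{v,j}\ell_0(x_{g(v)j},y_{vj})\Big).\tag{1}$$
The second equality holds because the average is the density, relative to the product of the marginals, of the pair formed by a uniform element of $\Gamma x$ and $y$.

For a graph $K$ on $V$, let $K_u$ be the component of $u$, and let $M_K(H)$ be the number of components isomorphic to $H$. Define
$$\phi_K(u)=\frac{(\log M_K(K_u)-\mathcal I(K_u))_+}{\log n},\qquad \Phi(K)=\frac1n\sum_u\phi_K(u).$$

We write $B_r(S)$ for the set of vertices within distance $r$ of $S$. If degrees are at most $\Delta$, then $|B_r(v)|\le\Delta^{r+1}$.

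## 4 Anonymity Analysis: From the Owner's Perspective

### 4.1 Preliminary Analysis

We first show that fixing a vertex of a large orbit creates many more orbits than the logarithm of the index. Write $\mathrm{orb}(\Lambda)$ for the number of vertex orbits of a group $\Lambda$, and $\Lambda_z$ for the stabilizer of $z$.

**Lemma 1.** *Let $L\ge1$ be an integer, $q=4L+1$, and $b=\Delta^{4q^{2L}}$. Let $H$ be connected with maximum degree at most $\Delta$, and let $\Lambda\le\mathrm{Aut}(H)$ fix a vertex $o$. If the orbit of $z$ has at least $b$ vertices, then*
$$\mathrm{orb}(\Lambda_z)\ge\mathrm{orb}(\Lambda)+L\log_\Delta[\Lambda:\Lambda_z].$$

*Proof:* Put $d=\log_\Delta[\Lambda:\Lambda_z]\ge4q^{2L}$. Take a shortest path $z=z_0,z_1,\dots,o$, and let $O_i$ be the $\Lambda$-orbit of $z_i$. These orbits are distinct, since they lie at different distances from $o$.

For nonempty $A\subseteq O_i$, put $\alpha(A)=d+\log_\Delta(|A|/|O_i|)$. The links between consecutive orbits form a biregular graph with degrees in $[1,\Delta]$. By counting links, replacing $A$ with its set of neighbors in $O_{i+1}$, or in $O_{i-1}$, increases $\alpha$ by a number in $[0,1]$.

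Let $U_0=\{z\}$, and let $U_{j+1}$ be the set of neighbors of $U_j$ in $O_{j+1}$. Let $\tau$ be the first index with $U_\tau=O_\tau$. It exists because the last orbit is $\{o\}$. Put $\alpha_j=\alpha(U_{\min(j,\tau)})$. Then $\alpha_0=0$, the increments lie in $[0,1]$, and $\alpha_j=d$ for $j\ge\tau$.

For $i<\tau$ and $j\ge i$, obtain $U_{j,i}\subseteq O_i$ from $U_{\min(j,\tau)}$ by taking neighbors back through the orbits to $O_i$. These sets are $\Lambda_z$-invariant and increase with $j$, and
$$\alpha_j\le\alpha(U_{j,i})\le\alpha_j+j-i.\tag{2}$$
Each strict inclusion in the chain $(U_{j,i})_{j\ge i}$ yields one additional $\Lambda_z$-orbit inside $O_i$. It suffices to find $Ld$ strict inclusions in total.

Every chain starts at $U_i\ne O_i$ and ends at $O_i$, so we are done if $\tau\ge Ld$. Suppose $\tau<Ld$, and let $t\in\{1,q,\dots,q^{2L-1}\}$. Since $qt\le d/4$,
$$\sum_{i=0}^{\tau-1}(\alpha_{i+qt}-\alpha_{i+t})=\sum_{j=t}^{qt-1}(d-\alpha_j)\ge3Ltd.$$
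Each term on the left is at most $4Lt$, and the terms not exceeding $t$ sum to at most $Ltd$. Hence at least $d/2$ terms exceed $t$. For each such $i$, (2) gives $U_{i+t,i}\subsetneq U_{i+qt,i}$. The $2L$ values of $t$ concern non-overlapping stretches of the chains, so there are at least $Ld$ strict inclusions. □

**Theorem 1.** *There is $c=c(\Delta,P)>0$ such that, for all $N\ge1$ and all connected $H$ of maximum degree at most $\Delta$,*
$$|H|\max\{cN,\ NI_0-\log(2\Delta)\}\le\mathcal I(H)\le NI_0|H|.$$

*Proof:* The upper bound is data processing. For $\Lambda\le\Gamma$, a $\Gamma$-orbit splits into at most $[\Gamma:\Lambda]$ orbits of $\Lambda$. Hence
$$\mathcal I(H)\ge I(\Lambda x;y)-\log[\Gamma:\Lambda].\tag{3}$$
Following a spanning tree gives $|\Gamma|\le|H|\Delta^{|H|-1}\le(2\Delta)^{|H|}$. Taking $\Lambda$ trivial proves $\mathcal I(H)\ge|H|(NI_0-\log(2\Delta))$. This also settles all $N\ge2\log(2\Delta)/I_0$. As $\mathcal I(H)$ is nondecreasing in $N$, it remains to prove a linear bound for $N=1$.

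*One histogram.* On any nonempty vertex set, the histogram of $x$ has mutual information at least some $c_0(P)>0$ with $y$. To see this, choose symbols in $\mathcal X$ and $\mathcal Y$ whose indicators have correlation $\rho\ne0$. Their standardized counts have correlation $\rho$ and fourth moments at most a constant $\mu_4(P)$, whatever the size of the set. Let $\nu$ be their joint law, and $\nu'$ the product of its marginals. By Cauchy–Schwarz,
$$\rho^2=\Big(\int st\,d(\nu-\nu')\Big)^2\le2\mu_4\|\nu-\nu'\|_1.$$
Pinsker's inequality gives the claim with $c_0=\rho^4/(8\mu_4^2)$.

The orbit $\Lambda x$ determines the histogram on every vertex orbit of $\Lambda$, and different vertex orbits carry independent data. Therefore $I(\Lambda x;y)\ge c_0\,\mathrm{orb}(\Lambda)$.

*Choosing the subgroup.* Let $L=\lceil2\log\Delta/c_0\rceil$, and take $b$ from Lemma 1. Start with the stabilizer $\Gamma_o$ of any vertex. While some orbit has at least $b$ vertices, pass to the stabilizer of one of them. The final group $\Lambda$ has $\mathrm{orb}(\Lambda)\ge|H|/b$. Summing Lemma 1 over the steps gives $\log[\Gamma_o:\Lambda]\le c_0\,\mathrm{orb}(\Lambda)/2$. By (3),
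$$\mathcal I(H)\ge\frac{c_0|H|}{2b}-\log|H|.$$
Taking $\Lambda=\Gamma$ also gives $\mathcal I(H)\ge c_0$, which covers small $H$. □

The attacks use a smoothed form of (1). For $\gamma>0$, put $\ell=e^{-\gamma}\ell_0+1-e^{-\gamma}$ and $\lambda=\log(\max\ell/\min\ell)$. If $H'\cong H$ carries attributes $z$, define
$$\mathrm{sc}(H',z;H,y)=\log\Big(\frac1{|\Gamma|}\sum_{g}\prod_{v,j}\ell(z_{g(v)j},y_{vj})\Big),$$
where $g$ ranges over the isomorphisms $H\to H'$.

**Lemma 2.** *(a) For fixed $z$, $\Pr(\mathrm{sc}(H',z;H,y)\ge t)\le e^{-t}$. (b) Changing one entry of $z$ or $y$ changes the score by at most $\lambda$. (c) For $t>0$,*
$$\Pr\big(\mathrm{sc}(H,x;H,y)<\mathcal I(H)-\gamma N|H|-t\big)\le\exp\Big(-\frac{t^2}{2\lambda^2N|H|}\Big).$$

*Proof:* Each product has mean $1$ over $y$, which gives (a). An entry occurs in one factor of each product, which gives (b). Since $\ell\ge e^{-\gamma}\ell_0$, the score in (c) has mean at least $\mathcal I(H)-\gamma N|H|$. It is a function of $N|H|$ independent pairs, each of which can change it by at most $2\lambda$. The bounded differences inequality [26] gives (c). □

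### 4.2 The Optimal Anonymity

**Theorem 2.** *In the model of Section 3, the following hold.*

*(i) For every fixed spanning subgraph $K$ of $G$, the release $(K,x)$ has $\mathbb A\ge\Phi(K)-1/\log n$. This part needs no degree bound.*

*(ii) For every $\delta\in(0,1)$ there are $\varepsilon>0$ and a polynomial-time attack that assigns to each released user $u$ a distribution $p_u\ge1/(2n)$ on $V$, with the following guarantee. With probability $1-o(1)$ over $(x,y)$, simultaneously for all releases with at most $\varepsilon nN$ edits, all but $\delta n$ users satisfy*
$$p_u(u)\ge n^{-\phi_{G\cap G'}(u)-6\delta}.$$

*(iii) If $k=o(nN)$, every mechanism with budget $k$ has $\mathbb A\le\mathbb E\,\Phi(G\cap G')+o(1)$, and*
$$\mathbb A^*(G,k)=\max_{F\subseteq E,\ |F|\le k}\Phi(G-F)+o(1).$$

*Proof of (i):* Condition on the published graph $\pi K$. Then $\pi$ is a uniform isomorphism $K\to\pi K$. Fix an isomorphism class $H$ with $M$ components. The map $\sigma$ from its published components to their originals is uniform over $M!$ choices. Given $\sigma$, the isomorphisms between corresponding components are independent and uniform.

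Let $z$ be the published attributes on these components. Given $(\sigma,y)$, they are independent across components. By (1), the expected divergence of the conditional law of $z$ from the i.i.d. $P_X$ law is $M\mathcal I(H)$. Hence $I(\sigma;z\mid y)\le M\mathcal I(H)$. Given $y$, the other published attributes are independent of $(\sigma,z)$. Therefore
$$\mathsf H(\sigma\mid\mathcal D)\ge\log M!-M\mathcal I(H)\ge M(\log M-1-\mathcal I(H)).$$

A user's identity determines the image of its component under $\sigma$. By subadditivity, the conditional entropies of the $M|H|$ users in this class sum to at least $M|H|(\log M-1-\mathcal I(H))_+$. Summing over classes proves (i). □

For (ii), the adversary does not know which links were edited. Trying all connected subgraphs of logarithmic size around a user could enlarge its candidate list by a large power of $n$. We construct a much smaller family that still contains a useful common subgraph for most users.

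*Proof of (ii):* Assume throughout that $n$ is large. Put
$$h=\Big\lceil\frac{\log n}{cN}\Big\rceil,\qquad C_0=(\Delta+1)(1/c+N_0),\qquad C_1=\Delta C_0+1.$$
Then $(\Delta+1)Nh\le C_0\log n$. Use the score with $\gamma=\delta/C_0$, and put
$$\kappa=\frac{\delta^2}{2\lambda^2C_0},\qquad\zeta=\frac{\min(\kappa,\delta)}2.$$
Choose $\eta\in(0,1)$ with $\lambda\eta\le\delta$ and $2\eta\log(eC_1/\eta)<\zeta$. Finally, put $s=\lfloor\eta\log n\rfloor$ and $R=\lceil2\Delta C_0/\eta\rceil$, so that $\Delta h/R\le s$.

*Step 1: probes.* Let $J$ be $G$ or $G'$. Choose a root $u$, a radius $0\le r\le R+1$, and link sets $F_1,F_2$ of size at most $s$ each. Let $S$ be the vertex set of the component of $u$ in $J-F_1-F_2$. Let $H$ be the subgraph of $J-F_1$ induced by the vertices within distance $r$ of $S$ in $J-F_1$. We call the connected graph $H$ a *probe of $J$ rooted at $u$* if
$$N|H|\le C_0\log n\quad\text{and}\quad\sum_{v\in H}\deg_J(v)\le C_1\log n.$$

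A breadth-first search finds $S$ and then $H$. It asks, for at most $C_1\log n$ links, whether they lie in $F_1$ and whether they lie in $F_2$. The radius and the answers determine the probe. Thus the number of probes with a given root is at most
$$(R+2)(eC_1/\eta)^{2\eta\log n}\le n^\zeta.\tag{4}$$
Any vertex of $S$ can serve as the root. Hence each vertex lies in at most $\Delta^{R+2}n^\zeta$ probes of $G$.

> **Algorithm 1: Probe ranking**
>
> 1. For every probe $H'$ of $G'$ and every probe $H\cong H'$ of $G$, compute $\mathrm{sc}(H',x';H,y)$.
> 2. Let $\mathrm{rank}(H\mid H')$ be the number of probes of $G$ that are isomorphic to $H'$ and score at least as high as $H$.
> 3. Let $w_u(v)$ be the sum of $1/\mathrm{rank}(H\mid H')$ over all such pairs with $H'$ rooted at $u$ and $v\in H$.
> 4. Output $p_u=w_u/(2\|w_u\|_1)+1/(2n)$, or the uniform distribution if $w_u=0$.

There are polynomially many probes, and each score involves at most $(2\Delta)^{|H|}=n^{O(1)}$ isomorphisms, which can be enumerated along a spanning tree. So the algorithm runs in polynomial time. By (4) and the harmonic sum,
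$$\|w_u\|_1=O(n^\zeta\log^2n)\le n^\delta/4.\tag{5}$$

*Step 2: most users have a common probe.* Fix any release with at most $\varepsilon nN$ edits, and put $K=G\cap G'$. In this step, distances are measured in $K$.

If $|K_u|<h$, put $T(u)=V(K_u)$. In every other component, fix a closed tour around a spanning tree. It visits each vertex at most $\Delta$ times. Let $T(u)$ be the first $h$ distinct vertices on the tour, starting from one visit to $u$. They occur within $\Delta h$ positions. Consequently each vertex belongs to $T(u)$ for at most $\Delta^2h$ users $u$.

Let $e(v)$ count the edits at $v$, so that $\sum_ve(v)\le2\varepsilon nN$. Call $u$ *quiet* if the sum of $e(v)$ over $B_{2R}(T(u))$ is at most $s$. By double counting, the number of users that are not quiet is at most
$$2\varepsilon nN\Delta^{2R+3}h/s\le\delta n/2,$$
provided that the constant $\varepsilon$ is small enough.

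We claim that every quiet $u$ has a subgraph $H_u$ of $K$ that is a probe rooted at $u$ in both $G$ and $G'$. Moreover, $H_u=K_u$ if $|K_u|<h$, and $|H_u|\ge h$ otherwise.

If $|K_u|<h$, take $S=V(K_u)$ and $r=0$. Otherwise, let $T_j$ be the first $j$ vertices of $T(u)$, which form a connected set, and choose $S$ as follows.

- If $|B_R(u)|\ge h$, take $S=\{u\}$.
- If not, let $j<h$ be the largest index with $|B_R(T_j)|<h$. Some $0\le i<R$ has $|B_{i+1}(T_j)\setminus B_i(T_j)|\le h/R$. Take $S=B_i(T_j)$, and note that $B_{R+1}(S)\supseteq B_R(T_{j+1})$.

In both cases, at most $s$ links of $K$ leave $S$, and $|B_{R+1}(S)|\ge h$. Take the least $r$ with $|B_r(S)|\ge h$. Then $|B_r(S)|\le(\Delta+1)h$ and $B_r(S)\subseteq B_{2R}(T(u))$.

Now set $H_u=K[B_r(S)]$. For $J=G$ or $G'$, let $F_1$ be the links of $J$ that touch $H_u$ and are not in $K$. Let $F_2$ be the links of $K$ that leave $S$. Since $u$ is quiet, $|F_1|\le s$, and the degrees in $J$ of the vertices of $H_u$ sum to at most $\Delta|H_u|+s\le C_1\log n$. This proves the claim.

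*Step 3: true scores are high.* Call $u$ *typical* if every probe $H$ of $G$ rooted at $u$ satisfies
$$\mathrm{sc}(H,x;H,y)\ge\mathcal I(H)-2\delta\log n.$$
This property does not involve the release. By Lemma 2(c) and (4), it fails with probability at most $n^{\zeta-\kappa}$. So with probability $1-o(1)$, all but $o(n)$ users are typical.

Put $t(H)=\mathcal I(H)-3\delta\log n$. For a quiet typical user, at most $s$ attribute entries on $H_u$ were changed. Lemma 2(b) gives
$$\mathrm{sc}(H_u,x';H_u,y)\ge t(H_u).\tag{6}$$

*Step 4: few scores are high, whatever is released.* Let $M^*(H)$ be the number of probes of $G$ isomorphic to $H$. By Step 1, the probes of $G$ can be greedily split into $O(n^\zeta\log n)$ families, each consisting of vertex-disjoint probes.

Fix a probe $H$, an attribute assignment $z$ on it, and a family. Let $Z$ count the probes $\widetilde H\cong H$ in the family with $\mathrm{sc}(H,z;\widetilde H,y)\ge t(H)$. This is a sum of independent indicators. By Lemma 2(a), its mean is at most $\mu=M^*(H)e^{-t(H)}$. Hence $\mathbb Ee^Z\le e^{2\mu}$, and
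$$\Pr(Z\ge2\mu+\log^2n)\le e^{-\log^2n}.$$

There are only $n^{O(1)}$ choices of $H$, $z$ and the family, because $N|H|\le C_0\log n$. So with probability $1-o(1)$, we have $Z<2\mu+\log^2n$ for all of them. Sum over the families and use (6). For every release and every quiet typical user, we obtain
$$\mathrm{rank}(H_u\mid H_u)\le n^\delta\big(1+n^{3\delta}M^*(H_u)e^{-\mathcal I(H_u)}\big).\tag{7}$$

*Step 5: from probes to components.* By (4), the sum of $M^*(H)$ over isomorphism classes is at most $n^{1+\zeta}$. If $|K_u|\ge h$, Theorem 1 gives $\mathcal I(H_u)\ge\log n$, so $M^*(H_u)e^{-\mathcal I(H_u)}\le n^\zeta$.

Now consider the classes with $|H|<h$ and $M^*(H)>n^\delta M_K(H)$. Their components contain at most $hn^{1+\zeta-\delta}=o(n)$ users. Discard these users. Every remaining quiet user satisfies
$$M^*(H_u)e^{-\mathcal I(H_u)}\le n^{\phi_K(u)+\delta}.$$
Thus, for all but $\delta n$ users, the rank in (7) is at most $2n^{\phi_K(u)+5\delta}$. Together with (5), this gives $p_u(u)\ge n^{-\phi_K(u)-6\delta}$. □

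*Proof of (iii):* Conditional entropy is at most the expected logarithmic loss of any predictor. By (ii) and $p_u\ge1/(2n)$,
$$\mathbb A\le\frac1{n\log n}\,\mathbb E\sum_u\log\frac1{p_u(u)}\le\mathbb E\,\Phi(G\cap G')+7\delta+o(1).$$
Here $\delta$ is arbitrary, and $G\cap G'$ arises from $G$ by at most $k$ deletions. Part (i) gives the matching lower bound. □

### 4.3 Consequences

A graph sequence has *uniformly integrable degrees* if
$$\lim_{\Delta\to\infty}\limsup_{n\to\infty}\frac1n\sum_{v:\deg v>\Delta}\deg v=0.$$
This allows, for example, degree tails bounded by a fixed power law with finite mean.

**Corollary 1.** *Fix $N\ge1$, and let the graphs $G$ have uniformly integrable degrees. Mechanisms with budget $o(n)$ and $\mathbb A\to1$ exist if and only if deleting $o(n)$ links can leave components of size $o(\log n)$ in $n^{o(1)}$ isomorphism classes.*

*Proof:* Suppose such a subgraph $K$ exists. All but $o(n)$ users then have $M_K(K_u)=n^{1-o(1)}$, and $\mathcal I(K_u)\le NI_0|K_u|=o(\log n)$. Theorem 2(i) gives $\mathbb A\to1$.

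Conversely, suppose $k=o(n)$ and $\mathbb A\to1$. Fix $\Delta$. Obtain $G_\Delta$ from $G$ by removing all links at vertices of degree greater than $\Delta$, and obtain $G'_\Delta$ from $G'$ in the same way. These graphs differ in at most $(2\Delta+1)k$ links. Indeed, an unedited link on which they differ has an endpoint that is touched by an edit and has degree at most $\Delta$ in $G$ or in $G'$.

Run the attack on the truncated graphs. As in Theorem 2(iii), we obtain a subgraph $K$ of $G_\Delta$, missing $o(n)$ of its links, with $\Phi(K)\to1$. For some $\delta_n\to0$, all but $o(n)$ users have $\phi_K(u)\ge1-\delta_n$. Their components satisfy $M_K(K_u)\ge n^{1-\delta_n}$ and $\mathcal I(K_u)\le\delta_n\log n$. They therefore lie in at most $n^{\delta_n}$ classes and, by Theorem 1, have size $o(\log n)$. Isolating the other users takes $o(n)$ further deletions. Finally, let $\Delta\to\infty$ sufficiently slowly. □

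When the number of attributes is logarithmic, only component sizes matter.

**Corollary 2.** *Let $G$ have bounded degree, and let $NI_0/\log n\to a\in(0,\infty)$. For every $k=o(n\log n)$,*
$$\mathbb A^*(G,k)=\max_{|F|\le k}\frac1n\sum_u\big(1-a\,|(G-F)_u|\big)_++o(1).$$

*Proof:* By Theorem 1, $\mathcal I(H)=(a+o(1))|H|\log n$ uniformly in $H$. Hence only components of size at most $2/a$ contribute to either expression. They lie in boundedly many classes, so all but $o(n)$ of their users have $M_K(K_u)\ge n/\log n$. Apply Theorem 2(iii). □

In this regime, a user loses anonymity through the attributes of everyone in its component.

**Examples.** Take $N=1$.

(1) *Planar graphs.* With bounded degree, separators [27] leave components of size at most $r$ after $O(n/\sqrt r)$ deletions. For $r=\sqrt{\log n}$ there are $r^{O(r)}=n^{o(1)}$ classes, so anonymity $1-o(1)$ is attainable with $o(n)$ edits.

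(2) *Expanders.* Suppose degrees are bounded and every set $S$ with $|S|\le n/2$ has at least $\beta|S|$ outgoing links. After $k$ deletions, at most $2k/\beta$ users lie in components of size at most $n/2$. Thus $\mathbb A^*(G,k)\to0$ for $k=o(n)$. If $G$ is also vertex-transitive, its anonymity without attributes is exactly $1$.

(3) *The cycle.* Let $k\sim\kappa n/\log n$ for a fixed $\kappa>0$. Paths have at most two automorphisms, and only $O(\log n)$ path lengths contribute to $\Phi$. So paths on $\theta_i\log n$ vertices give
$$\Phi=\frac{\log n}n\sum_i\theta_i(1-I_0\theta_i)_++o(1).$$
Apply Jensen's inequality to the least nondecreasing concave majorant of the summand. The resulting bound is attained by equal paths and one remainder. Hence $\mathbb A^*\to\kappa/(4I_0)$ for $\kappa\le2I_0$, and $\mathbb A^*\to1-I_0/\kappa$ for $\kappa\ge2I_0$.

### 4.4 Discussion

Algorithm 1 needs no seeds and no knowledge of the mechanism. Its guarantee holds even if the owner sees $y$. The proof also never uses that $G$ is the owner's graph. Theorem 2(ii) therefore applies to any bounded-degree auxiliary graph chosen independently of the attributes, with all discrepancies from the release counted as edits.

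## 5 De-anonymization

Anonymity $o(1)$ still permits candidate lists of size $n^{o(1)}$. We now obtain lists of constant size. Call $W\subseteq V$ *$(\beta,h)$-expanding* if every $S\subseteq W$ with $|S|\le h$ has at least $\beta|S|$ links to $W\setminus S$.

### 5.1 The Attack

The attack uses only the first attribute, so take $N=1$, and use the score with $\gamma=c/4$. Let $R$ be a constant to be chosen. A released user $u$ and an identity $v\in W$ form a *match* if their induced radius-$R$ balls, in $G'$ and $G$ respectively, are isomorphic and have score at least $c|B_R(v)|/2$. Matches $(u,v)$ and $(u',v')$ are *adjacent* if $uu'$ is a link of $G'$ and $vv'$ is a link of $G$.

> **Algorithm 2: Consistent fractional matching**
>
> 1. Take variables $X_a\ge0$ for matches $a$, and $Y_{ab}=Y_{ba}\ge0$ for adjacent matches.
> 2. Require all row and column sums of $X$ to be at most $1$. For each match $(u,v)$ and each neighbor $v'$ of $v$, require $\sum_{u'}Y_{(u,v)(u',v')}\le X_{(u,v)}$.
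> 3. Maximize $\sum_{a,b}Y_{ab}$, summed over ordered pairs.
> 4. For each $u$, choose $v$ with probability $X_{(u,v)}$ and output the ball $B_{R^*}(v)$ of $G$, where $R^*$ is a constant. With the remaining probability, output the empty list.

### 5.2 Analysis

**Theorem 3.** *For all $\beta,\delta\in(0,1)$ there are constants $C,R,R^*,\varepsilon>0$ with the following property. In the model of Section 3, let $W$ be a fixed $(\beta,C\log n)$-expanding set. With probability $1-o(1)$ over $(x,y)$, for every release with at most $\varepsilon n$ edits, the expected number of lists of Algorithm 2 that contain the true identity is at least $|W|-\delta n$.*

*Proof:* Distances are measured in $G$. Put $\xi=\beta^2/(4\Delta^2)$ and $A=\lceil26\log\Delta/\xi\rceil$. Choose $\theta>0$ with
$$(2\Delta+1)\theta\le\delta/2,\qquad 1-6\theta/\delta>e^{-\xi/2}.$$
We take $R$ large in terms of these constants, and then $\varepsilon$ small. Put
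$$C=2\Delta^{4R+1},\quad j_0=\lceil1/\theta\rceil,\quad R^*=2R+2j_0,\quad m=\lceil\log n\rceil,\quad t=ARm.$$
By expansion, every $v\in W$ has $|B_R(v)|\ge g:=(1+\beta/\Delta)^R$.

*Step 1: two properties of the unedited data.* Consider matches for the release $(G,x)$. By Theorem 1 and Lemma 2(c), a pair $(v,v)$ with $v\in W$ fails to match with probability at most $\exp(-c^2g/(32\lambda^2))$. These events are independent for users at distance greater than $2R$. For large $R$, Chebyshev's inequality shows that, with probability $1-o(1)$, at most $\theta n/2$ of them occur.

A *false walk* is a sequence of matches $(u_i,v_i)_{i=0}^t$ with three properties:

- each coordinate stays put or follows a link of $G$ at every step;
- $\mathrm{dist}(u_i,v_i)>2R$ for all $i$;
- some $m$ of the $v_i$ are pairwise more than $4R$ apart.

There are at most $n^2(\Delta+1)^{2t}$ candidate sequences. Fix one, together with $m$ separated indices. Draw an arrow $i\to j$ between these indices when $B_R(u_i)$ meets $B_R(v_j)$. There are no loops, and out-degrees are at most one. The underlying graph is therefore 3-colorable, so at least $m/3$ indices have no arrows among them.

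For these indices, the balls $B_R(v_i)$ are disjoint from one another and from all the balls $B_R(u_j)$. Condition on $x$ on the latter balls. By Lemma 2(a), all these pairs match with probability at most $e^{-cgm/6}$. Since $g$ grows exponentially in $R$, we have $n^2(\Delta+1)^{2ARm}e^{-cgm/6}=o(1)$ for large $R$. Thus, with probability $1-o(1)$, no false walk exists.

Assume both properties from now on, and fix any release with at most $\varepsilon n$ edits.

*Step 2: a Markov chain from the linear program.* Call $u$ *clean* if no edit touches $B_R(u)$. For small $\varepsilon$, at most $\theta n/2$ users are not clean. A clean user has the same links and matches as in the unedited data.

Let $d(v)\ge1$ be the degree of $v$ in $G[W]$. Giving weight $1$ to the clean true matches and their adjacencies is feasible. Hence the optimum satisfies
$$\sum_{v\in W}d(v)-2\Delta\theta n\le\sum_{a,b}Y_{ab}\le\sum_{(u,v)}X_{(u,v)}d(v)\le\sum_{v\in W}d(v).\tag{8}$$
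In particular, $X$ has total mass at least $|W|-2\Delta\theta n$.

On the matches $a=(u,v)$ with $X_a>0$, define
$$Q(a,b)=\frac{Y_{ab}}{2\Delta X_a}\quad(b\ne a),\qquad Q(a,a)=1-\frac{d(v)}{2\Delta}.$$
This kernel is substochastic and reversible with respect to $X$. By (8), one step from the measure $X$ loses mass at most $\theta n$.

Let $Q_W$ be the lazy walk on $G[W]$ that crosses each incident link with probability $1/(2\Delta)$. By the constraints on $Y$, any trajectory of the second coordinate has probability under $Q$ at most its probability under $Q_W$.

*Step 3: distant mass would persist.* Let $Z_j$ be the set of states $(u,v)$ with $u$ clean and $\mathrm{dist}(u,v)>2R+2j$. Suppose, for a contradiction, that $X(Z_{j_0})\ge\delta n/2$. Choose $0\le j<j_0$ with $X(Z_j\setminus Z_{j+1})\le\theta n$.

A step from a clean user changes the distance by at most $2$. So mass leaves $Z_j$ only by being lost, by starting in $Z_j\setminus Z_{j+1}$, or by reaching a user that is not clean. Each route carries mass at most $\theta n$. For the last route, this follows from reversibility and the row sums.

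The Rayleigh quotient of the constant function now shows that $Q$, restricted to $Z_j$, has top eigenvalue at least $1-6\theta/\delta$. Start the chain at a maximum of a nonnegative top eigenvector. It stays in $Z_j$ for $t$ steps with probability at least
$$(1-6\theta/\delta)^t>e^{-\xi t/2}.\tag{9}$$

*Step 4: a persistent walk must spread.* Let $f\ge0$ be supported on $S\subseteq W$ with $|S|\le C\log n$. Apply expansion to the level sets of $f^2$, and then Cauchy–Schwarz. With sums over the links of $G[W]$,
$$\beta\|f\|_2^2\le\sum_{vw}|f(v)^2-f(w)^2|\le\Big(2\Delta\|f\|_2^2\sum_{vw}(f(v)-f(w))^2\Big)^{1/2}.$$
Hence $Q_W$ restricted to $S$ has norm at most $1-\xi$. The walk stays in $S$ for $t$ steps with probability at most $\sqrt{|S|}\,e^{-\xi t}$.

Along a trajectory, mark the starting vertex, and mark each later vertex that is more than $4R$ from all earlier marks. The marks form a connected set in the graph joining vertices at distance at most $4R+1$. By touring a spanning tree, there are at most $\Delta^{2m(4R+2)}\le\Delta^{12Rm}$ possible sets of fewer than $m$ marks. Each confines the trajectory to at most $m\Delta^{4R+1}\le C\log n$ vertices. For large $n$, the probability of fewer than $m$ marks is therefore at most
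$$\Delta^{13Rm}e^{-\xi t}\le e^{-\xi t/2}.$$

By (9), some trajectory inside $Z_j$ has at least $m$ marks. Its users are clean, so it is a false walk. This contradicts Step 1.

Consequently $X(Z_{j_0})<\delta n/2$. The mass on pairs at distance at most $R^*$ is then at least
$$|W|-(2\Delta+1)\theta n-\delta n/2\ge|W|-\delta n.\qquad\square$$

**Corollary 3.** *For every $\alpha\in(0,1)$ there are $C,\varepsilon>0$ such that, for large $n$, every graph in the model of Section 3 satisfies at least one of the following.*

*(a) Deleting at most $\alpha n$ links leaves components of size at most $C\log n$.*

*(b) One polynomial-time attack exactly re-identifies at least $\varepsilon n$ users in expectation, against every mechanism with budget $\varepsilon n$.*

*Proof:* Apply Theorem 3 with $\beta=\alpha/(\Delta+1)$ and $\delta=\beta/2$. Starting from $W=V$, repeatedly remove a set that violates $(\beta,C\log n)$-expansion. If such a set exists, a connected one exists, so this takes polynomial time. At most $\beta n$ links are cut in total.

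If the final set has $|W|\le\beta n$, also delete the links inside it. This gives (a). Otherwise, run Algorithm 2 and guess a uniform member of each list. The expected number of correct guesses is at least $(1-o(1))\beta n/(2\Delta^{R^*+1})$. Decreasing $\varepsilon$ gives (b). □

## 6 Conclusion and Future Work

For bounded-degree graphs with $1\le N=O(\log n)$ i.i.d. attributes per user, we determined to first order the best anonymity available from $o(nN)$ edits, against an adversary who knows the graph. An optimal defense only deletes links, and it protects the users whose components are small and frequently repeated. A single polynomial-time attack shows that no other mechanism does better.

Several questions remain. First, the formula does not cover budgets of order $nN$, where the owner may be able to destroy the attribute information. Second, the attributes here are independent across users, so homophily is not modeled. Third, we give no efficient method for finding the best deletion set. Finally, the constant in Theorem 1 is very small when the attributes are weak, which makes the results asymptotic and the polynomial running times large. Better constants would be needed to apply the bounds to networks of practical size.
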